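# A Direct Proof of the Extended Gauss–Markov Theorem for Nonparametric Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

Huang and Lu (2001) found the best linear unbiased prediction (BLUP) of a signal that consists of finitely many fixed effects and a random process, and is observed with noise through a linear mapping. We give a short proof of their theorem. As in their work, the covariance kernels and the variance ratio are known, the fixed effects are identifiable, and the mapping is bounded from the signal space into the reproducing kernel Hilbert space of the noise. Their spectral and integrability assumptions are not needed. Once the kernels are made to act on functionals, one inequality shows that the prediction formula is a bounded operator. One substitution into this operator then gives both unbiasedness and optimality. Under their second boundedness condition, the equivalence with penalized least squares also follows.

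AMS subject classifications: 62G05, 62H12, 62M20.

Key words and phrases: Gauss–Markov theorem; best linear unbiased prediction; nonparametric mixed-effects; reproducing kernel; regularization.

## 1. INTRODUCTION

Let a signal $f$ on an index set $\mathscr T$ give rise to observations on an index set $\mathscr J$ according to

$$Y=Af+\sigma\varepsilon, \tag{1.1}$$

where $A$ is a known linear mapping and $\sigma>0$. The signal has a fixed part and a random part,

$$f=\mu+\delta Z,\qquad \mu=\sum_{k=1}^m\beta_k\phi_k. \tag{1.2}$$

The functions $\phi_k$ are given and the coefficients $\beta_k$ are not. The processes $Z$ and $\varepsilon$ are real, centered and uncorrelated with each other, and they have known covariance kernels $\mathscr W$ and $\mathscr R$. The ratio $\alpha^{-1}=\delta^2/\sigma^2$ is also known.

For finitely many observations, the best linear unbiased prediction of $f(t)$ is classical (Goldberger, 1962; Kimeldorf and Wahba, 1971; Harville, 1976). Regression and prediction from a whole process were studied by Parzen (1961), Peele and Kimeldorf (1977), and Dette, Pepelyshev and Zhigljavsky (2019). Huang and Lu (2001, Theorem 2.2) showed that the matrix formula for the BLUP carries over to (1.1) and (1.2), under identifiability, boundedness and spectral conditions. Their proof reduces the problem to a constrained minimization, which they solve by an eigenfunction expansion.

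The formula contains the inverse of the covariance operator $M$ of the data. On $L_2[\mathscr J]$ this inverse is usually unbounded, so the formula cannot be handled like a matrix expression. We let $M$ act instead on the functionals that define the linear predictors. There it has a bounded inverse, because the variance of a linear predictor is at least that of its noise term. The classical test of optimality, that the error be uncorrelated with every linear unbiased estimator of zero, then comes down to cancelling $M^{-1}$ against $M$. No minimization problem has to be solved, and the only tool beyond the definitions is the Riesz representation theorem.

Section 2 contains the theorem, its proof and a comparison with earlier arguments. Section 3 treats the associated regularization method. Two examples are given in Section 4.

## 2. THE EXTENDED GAUSS–MARKOV THEOREM

2.1. *Preliminaries.* We first give a meaning to each symbol in the theorem.

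- $\mathscr H_0$ is the span of $\phi_1,\dots,\phi_m$, with any inner product. $\mathscr H_{\mathscr W}$ and $\mathscr H_{\mathscr R}$ are the reproducing kernel Hilbert spaces (RKHS) of $\mathscr W$ and $\mathscr R$. The signal space is $\mathscr H_1=\mathscr H_0\oplus\mathscr H_{\mathscr W}$. The dual of a space $\mathscr H$ is written $\mathscr H'$, and $\ell_t$ is evaluation at $t$.

- $A_0$ and $A_{\mathscr W}$ are the restrictions of $A$ to $\mathscr H_0$ and $\mathscr H_{\mathscr W}$. They will be assumed bounded into $\mathscr H_{\mathscr R}$. Their adjoints act on functionals: $A_0^*L=L\circ A_0$ and $A_{\mathscr W}^*L=L\circ A_{\mathscr W}$ for $L\in\mathscr H_{\mathscr R}'$.

- The kernel $\mathscr W$ induces the operator $W:\mathscr H_{\mathscr W}'\to\mathscr H_{\mathscr W}$ given by $(WL)(t)=L\mathscr W(\cdot,t)$. By the reproducing property, $WL$ is the Riesz representer of $L$. The kernel $\mathscr R$ induces $R$ in the same way.

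- For a finite sum $L=\sum a_i\ell_{t_i}$, put $LZ=\sum a_iZ(t_i)$. Then $E(LZ)^2=\|L\|^2$. Such sums are dense in $\mathscr H_{\mathscr W}'$, so $LZ$ is defined for all $L\in\mathscr H_{\mathscr W}'$ by mean square continuity. It has mean zero, and
$$E(LZ\cdot DZ)=\langle L,D\rangle=L(WD). \tag{2.1}$$
The variables $L\varepsilon$, for $L\in\mathscr H_{\mathscr R}'$, are defined likewise.

- For $L\in\mathscr H_{\mathscr R}'$,
$$LY=L(A_0\mu)+\delta\,(A_{\mathscr W}^*L)Z+\sigma L\varepsilon. \tag{2.2}$$
When $L$ is an evaluation, this is the model (1.1), with $AZ$ understood in mean square. Its covariance kernel is then $\mathscr W_A=A^{(s)}A^{(t)}\mathscr W(s,t)$, as in Huang and Lu (2001). For general $L$, (2.2) is the extension by mean square continuity, so the paths of $Y$ need not lie in $\mathscr H_{\mathscr R}$. If $B:\mathscr H_{\mathscr R}\to\mathscr H_1$ is bounded, $BY$ denotes the process $t\mapsto(\ell_tB)Y$.

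- The kernel $\mathscr M=\mathscr R+\alpha^{-1}\mathscr W_A$ induces the operator
$$M=R+\alpha^{-1}A_{\mathscr W}WA_{\mathscr W}^*:\ \mathscr H_{\mathscr R}'\to\mathscr H_{\mathscr R}. \tag{2.3}$$

From (2.1) and (2.2) we read off, for $L,D\in\mathscr H_{\mathscr R}'$,

$$
\begin{aligned}
E(LY)&=L(A_0\mu),\\
\operatorname{Cov}(LY,DY)&=\sigma^2L(MD),\\
\operatorname{Cov}(f(t),DY)&=\delta^2(WA_{\mathscr W}^*D)(t).
\end{aligned}\tag{2.4}
$$

2.2. *The theorem and its proof.*

DEFINITION. A *linear* predictor of $f(t)$ is a variable $LY$ with $L\in\mathscr H_{\mathscr R}'$. It is *unbiased* if $E(LY)=Ef(t)$ for every $\beta$. A process $\hat f$ is the *BLUP* for $f$ if, for each $t$, the variable $\hat f(t)$ is a linear unbiased predictor whose mean square error is smallest among all such predictors, for every $\beta$.

*Identifiability condition.* The functions $A\phi_1,\dots,A\phi_m$ are linearly independent.

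*Boundedness condition I.* $A$ maps $\mathscr H_1$ boundedly into $\mathscr H_{\mathscr R}$.

THEOREM 2.1 (Huang and Lu). *In the model* (1.1) *and* (1.2), *let the identifiability condition and boundedness condition I hold. Then the inverses below exist and are bounded, and the BLUP for $f$ is $\hat f=\hat f_{FE}+\hat f_{RE}$, where*

$$
\begin{aligned}
\hat f_{FE}&=(A_0^*M^{-1}A_0)^{-1}A_0^*M^{-1}Y,\\
\hat f_{RE}&=\alpha^{-1}WA_{\mathscr W}^*M^{-1}(Y-A_0\hat f_{FE}).
\end{aligned}\tag{2.5}
$$

*For each $t$, it is unique up to almost sure equality.*

*Proof.* By (2.3), the bounded symmetric form $L(MD)$ satisfies

$$L(ML)=\|L\|^2+\alpha^{-1}\|A_{\mathscr W}^*L\|^2\geqslant\|L\|^2. \tag{2.6}$$

It is therefore an equivalent inner product on $\mathscr H_{\mathscr R}'$. The Riesz theorem, applied to $L\mapsto Ly$, shows that $MD=y$ has a unique solution for each $y\in\mathscr H_{\mathscr R}$, with $\|D\|\leqslant\|y\|$. If $0\ne\phi\in\mathscr H_0$, then $D=M^{-1}A_0\phi\neq0$ by identifiability, and $(A_0^*D)\phi=D(MD)>0$. Hence $A_0^*M^{-1}A_0:\mathscr H_0\to\mathscr H_0'$ is injective, and so invertible. Thus (2.5) reads $\hat f=SY$ for a bounded operator $S:\mathscr H_{\mathscr R}\to\mathscr H_1$.

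Now take any $\phi\in\mathscr H_0$ and any $D$ with $A_0^*D=0$, and substitute $A_0\phi+MD$ for $Y$ in (2.5). The first line returns $\phi$, which leaves the residual $MD$ in the second line. Therefore

$$S(A_0\phi+MD)=\phi+\alpha^{-1}WA_{\mathscr W}^*D. \tag{2.7}$$

The case $D=0$ gives $E\hat f(t)=(SA_0\mu)(t)=\mu(t)$, so $\hat f(t)$ is unbiased. Any other linear unbiased predictor is then of the form $\tilde f(t)=\hat f(t)+DY$ with $A_0^*D=0$. The case $\phi=0$, together with (2.4), gives

$$\operatorname{Cov}(\hat f(t),DY)=\sigma^2(SMD)(t)=\delta^2(WA_{\mathscr W}^*D)(t)=\operatorname{Cov}(f(t),DY).$$

The centered variables $\hat f(t)-f(t)$ and $DY$ are thus orthogonal, and

$$E(\tilde f(t)-f(t))^2=E(\hat f(t)-f(t))^2+E(DY)^2.$$

This proves optimality and uniqueness. Q.E.D.

*Remark 1* (Agreement with the original statement). Huang and Lu also assume that $\mathscr R$ has a positive discrete spectrum and that $\mathscr W$ satisfies two integrability conditions. They write (2.5) with operators on $L_2$. Under their assumptions, $\mathscr H_{\mathscr R}$ embeds continuously and injectively in $L_2[\mathscr J]$. They confine the values of $A$ on $\mathscr H_1$ to $\mathscr H_{\mathscr R}$, so by the closed graph theorem either norm may be used in condition I.

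Each $u\in L_2[\mathscr J]$ defines a functional $y\mapsto\int uy$. These functionals separate the elements of $\mathscr H_{\mathscr R}$ and hence are dense in $\mathscr H_{\mathscr R}'$. On them, $M$ is the integral operator with kernel $\mathscr M$, and

$$(A_0^*u)\phi=\int u\,A\phi,\qquad (WA_{\mathscr W}^*u)(t)=\int u\,A\mathscr W(\cdot,t).$$

So $S$ agrees with the $L_2$ formula on the dense set $\{Mu:u\in L_2[\mathscr J]\}$, and it is the only continuous extension of that formula.

In the product $WA_{\mathscr W}^*$, both factors must refer to the same pairing. This is the reading used in Huang and Lu's proof, where $\mathscr W_A$ induces $A_{\mathscr W}WA_{\mathscr W}^*$. If the adjoint is represented in the inner product of $\mathscr H_{\mathscr W}$, as their subscript suggests, then $W$ acts as the identity. Applying the integral operator as well would be wrong. For scalars with $m=0$, $A=\mathscr R=\alpha=1$ and $\mathscr W=w$, it would give $w^2Y/(1+w)$ in place of $wY/(1+w)$.

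The ingredients of the proof are not new. The isometry (2.1) is the basis of Parzen (1961). Covariance operators on dual spaces are standard; see LaGatta and Hahn (2014) for a Gauss–Markov theorem in topological vector spaces. The test by unbiased estimators of zero can be found in Rao (1973). Goldberg, Ritov and Mandelbaum (2010) apply it to curves in a finite-dimensional spline space with known mean. For matrices, (2.7) is the fundamental equation of the BLUP (see Isotalo and Puntanen, 2006). The system $y=A_0\phi+MD$, $A_0^*D=0$ is the one solved by spline coefficients (Wahba, 1990, Chapter 1). Our contribution is to show that, with the spaces chosen as above, inequality (2.6) is all that these ideas need to give the full theorem.

The saving can be listed step by step. Huang and Lu prove a minimization lemma by expanding $\mathscr M$ in eigenfunctions, and they convert it to $L_2$ adjoints. They then recover $Z$ from $AZ$ through $(A_{\mathscr W}^*A_{\mathscr W})^{-1}$, complete a square, and treat a noninvertible $A_{\mathscr W}$ as a second case. None of these steps occurs above.

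A derivation along Parzen's lines would construct the RKHS of $\mathscr M$, compare it with $\mathscr H_{\mathscr R}$, represent the cross covariance in it, and compute a constrained projection there. Of these steps only the comparison of norms remains, as (2.6). Dette, Pepelyshev and Zhigljavsky (2019, Theorem 2.1) assemble the BLUP from a best estimator of $\beta$ and a solution of a covariance equation. They assume that both exist as signed measures, which can fail in the present model (Example 2). Our proof needs no preliminary result on $\beta$. The optimality of $\hat f_{FE}$ is instead a special case of the following corollary.

COROLLARY 2.2. *Under the conditions of Theorem* 2.1, *let $\Lambda\in\mathscr H_1'$. Then $(\Lambda S)Y$ is the best linear unbiased predictor of $\Lambda f=\Lambda\mu+\delta\Lambda Z$.*

*Proof.* By (2.1), $\operatorname{Cov}(\Lambda f,DY)=\delta^2\Lambda(WA_{\mathscr W}^*D)$. Repeat the argument after (2.7) with $\Lambda$ in place of $\ell_t$. Q.E.D.

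## 3. THE BLUP AND PENALIZED LEAST SQUARES

The same operators give Theorem 3.1 of Huang and Lu (2001). Let $\delta\neq0$, and let $P$ be the projection of $\mathscr H_1$ onto $\mathscr H_{\mathscr W}$ along $\mathscr H_0$. For $h\in\mathscr H_{\mathscr R}$, write $\langle Y,h\rangle_{\mathscr H_{\mathscr R}}=(R^{-1}h)Y$. The regularization problem is

$$\min_{g\in\mathscr H_1}\ -2\langle Y,Ag\rangle_{\mathscr H_{\mathscr R}}+\|Ag\|^2_{\mathscr H_{\mathscr R}}+\alpha\|Pg\|^2_{\mathscr H_{\mathscr W}}. \tag{3.1}$$

*Boundedness condition II.* The process $g\mapsto\langle Y,Ag\rangle_{\mathscr H_{\mathscr R}}$ has a version whose realizations are bounded linear functionals on $\mathscr H_1$. This version is used in (3.1).

THEOREM 3.1. *Let $\delta\ne0$, and let the identifiability condition and both boundedness conditions hold. Then* (3.1) *has a unique solution $f_\alpha$, and $f_\alpha(t)=\hat f(t)$ almost surely for each $t$.*

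*Proof.* Consider the bounded symmetric form

$$[g,u]=\langle Ag,Au\rangle_{\mathscr H_{\mathscr R}}+\alpha\langle Pg,Pu\rangle_{\mathscr H_{\mathscr W}}.$$

Up to constants, $[g,g]^{1/2}$ bounds $\|Pg\|$ and $\|Ag\|$, and hence $\|A_0(g-Pg)\|$. It also bounds $\|g-Pg\|$, since $A_0$ is injective on a finite-dimensional space. So $[\cdot,\cdot]$ is an equivalent inner product on $\mathscr H_1$. By the Riesz theorem, (3.1) has a unique solution, determined by the normal equations

$$[f_\alpha,u]=\langle Y,Au\rangle_{\mathscr H_{\mathscr R}},\qquad u\in\mathscr H_1. \tag{3.2}$$

Given $y\in\mathscr H_{\mathscr R}$, let $\phi$ be the fixed part of $Sy$ and put $D=M^{-1}(y-A_0\phi)$. Then $A_0^*D=0$. By (2.7) and (2.3), $\alpha PSy=WA_{\mathscr W}^*D$ and $y-ASy=RD$. Therefore

$$\langle y-ASy,Au\rangle_{\mathscr H_{\mathscr R}}=D(Au)=D(APu)=\alpha\langle PSy,Pu\rangle_{\mathscr H_{\mathscr W}},$$

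that is, $[Sy,u]=\langle y,Au\rangle_{\mathscr H_{\mathscr R}}$. Choose $k_t\in\mathscr H_1$ such that $[g,k_t]=g(t)$ for all $g$. Then $\ell_tS=\langle\,\cdot\,,Ak_t\rangle_{\mathscr H_{\mathscr R}}$, and (3.2) gives, almost surely,

$$\hat f(t)=\langle Y,Ak_t\rangle_{\mathscr H_{\mathscr R}}=[f_\alpha,k_t]=f_\alpha(t).$$

Q.E.D.

For finitely many measurements, equivalences of this kind go back to Kimeldorf and Wahba (1971). Unser (2026) gives a recent self-contained proof in that setting.

## 4. EXAMPLES AND DISCUSSION

EXAMPLE 1 (Finitely many observations). Let $Y_i=f(t_i)+\sigma\varepsilon_i$ for $i=1,\dots,n$. Suppose that the error covariance matrix $R$ is positive definite and that $X=(\phi_k(t_i))$ has full column rank. Then $M$ is the matrix $R+\alpha^{-1}(\mathscr W(t_i,t_j))$. Identity (2.7) says that the data vector $Xb+Md$, with $X^Td=0$, is mapped to

$$\sum_k b_k\phi_k+\alpha^{-1}\sum_i d_i\mathscr W(\cdot,t_i).$$

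Here the proof reduces to the classical matrix verification, and we claim no improvement on it.

EXAMPLE 2 (Signal in white noise). Let $\mathscr T=\mathscr J=[0,1]$, let $\varepsilon$ be Brownian motion, and put $(Af)(\zeta)=\int_0^\zeta f(t)\,dt$. Take a smooth kernel $\mathscr W$ and a single continuous fixed effect $\phi\neq0$. The mapping $A$ is an isometry of $L_2[0,1]$ onto $\mathscr H_{\mathscr R}$, so Theorem 2.1 applies. The elements of $\mathscr H_{\mathscr R}'$ are the functionals $y\mapsto\int uy'$ with $u\in L_2[0,1]$, and the linear predictors are the integrals $\int u\,dY$. The functional $M^{-1}A\phi$ corresponds to the solution of

$$u(t)+\alpha^{-1}\int_0^1\mathscr W(t,s)u(s)\,ds=\phi(t).$$

By Corollary 2.2, the best linear unbiased estimator of $\beta$ is $\int u\,dY\big/\int u\phi$.

If $\phi$ has unbounded variation, then so does the continuous function $u$, because $u-\phi$ is smooth. On the other hand, integration of $Y$ against a finite signed measure $Q$ corresponds to the function $t\mapsto Q([t,1])$, which has bounded variation. The best estimator is then not an integral of $Y$ against any such measure. Moreover, the paths of $Y$ almost surely lie outside $\mathscr H_{\mathscr R}$.

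The proof of Theorem 2.1 is the same in both examples. The substitution (2.7) involves only the mean of the data and the covariance of the data with a linear statistic. Under boundedness condition I, these two functions lie in $\mathscr H_{\mathscr R}$ even when the sample paths do not.
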